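# OPTIMAL RATE AND FINITE TERMINATION OF A MODIFIED INERTIAL METHOD FOR LINEAR SPLIT BILEVEL PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akutsah et al. solve split bilevel variational inequalities with the inertial step $x_n+\theta_n(S_nx_n-S_nx_{n-1})$, where the $S_n$ are nonexpansive. We ask how much speed these mappings can produce. We consider the minimum norm problem for $Ax=b$, with the step size and the steepest descent parameter held constant. Suppose that the space is separable and that $A^*A$ is not a multiple of the identity and has no isolated eigenvalue of finite multiplicity. For every bound $\theta\le1$ on the inertial parameters, we determine the optimal convergence factor over all nonexpansive sequences $\{S_n\}$. There is an explicit threshold $\theta^*<1$. For $\theta\le\theta^*$ the optimum is positive and is approached by fixed linear mappings. For $\theta>\theta^*$, one fixed linear contraction makes the iteration reach its limit exactly in finitely many steps, for all data and starting points. In finite dimension no fixed linear mapping can do this, and we find the sharp bound there. The mappings depend on $A$, and in infinite dimension we prove only their existence.

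*Key words and phrases:* Split bilevel variational inequality; Inertial method; Optimal convergence factor; Finite termination; Nilpotent operator.

## 1. INTRODUCTION

Let $H_1,H_2$ be real Hilbert spaces, $C\subset H_1$ a nonempty closed convex set and $F_1:H_1\to H_1$ an operator. We write $VI(F_1,C)$ for the set of $x\in C$ with $\langle F_1x,y-x\rangle\ge0$ for all $y\in C$. Censor et al. [5] coupled two such problems through a bounded linear operator $A:H_1\to H_2$. Minh et al. [14] studied the following Split Bilevel Variational Inequality Problem: find $x^*\in\Gamma$ such that

$$\langle F_2x^*,x-x^*\rangle\ge0\quad\forall x\in\Gamma:=\{x\in VI(F_1,C):Ax\in F(T)\}.\tag{1.1}$$

Here $F_2$ is strongly monotone and $F(T)$ is the fixed point set of a mapping $T$ on $H_2$. Akutsah et al. [1] proposed a projection and contraction method for (1.1). Each iteration begins with

$$w_n=x_n+\theta_n(S_nx_n-S_nx_{n-1}),\tag{1.2}$$

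where $\{S_n\}$ is any sequence of nonexpansive mappings. The choice $S_n=I$ gives classical inertia [2, 16].

**Remark 1.1.** The analysis in [1] uses $S_n$ only through the inequality $\|S_nx_n-S_nx_{n-1}\|\le\|x_n-x_{n-1}\|$. It therefore gives no reason to prefer any $S_n$ to the identity.

Rates of inertial methods are usually compared on linear problems. Suppose the basic step multiplies the error by $I-K$, where $K$ is self-adjoint and the extreme points of its spectrum satisfy $0<k_-\le k_+<1$. The best constant classical inertia then gives Nesterov's factor $1-\sqrt{k_-}$ [15]. Arjevani et al. [3] proved lower bounds for stationary methods with matrix coefficients, assuming that the coefficients are simultaneously triangularizable. Wu et al. [19] showed that periodic schedules do not improve Polyak's worst-case rate when only spectral bounds are known. In continuous time, Freitas and Lancaster [8] bounded the decay rate of a finite system of oscillators by a determinant. Castro and Cox [4] showed that variable damping can make a string decay arbitrarily fast.

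**Remark 1.2.** These results do not determine what (1.2) can achieve. The mappings $S_n$ may be adapted to $A$, and need not be linear or commute with $K$. On the other hand, they are restricted in norm.

Remarks 1.1 and 1.2 lead to the question: *for a given $A$ and a given bound $\theta_n\le\theta$, what is the fastest convergence that (1.2) can produce?*

We treat the linear case of (1.1), with constant step size and steepest descent parameter. Our main result, Theorem 4.5, answers the question when $H_1$ is separable and $A^*A$ is nonscalar with purely essential spectrum. This covers all convolution operators on $L^2(\mathbb R^n)$ with $A^*A$ nonscalar. If, for example, the spectrum of $K$ is a nondegenerate interval, then:

1. The optimal factor depends on $k_+$ and $\theta$, but not on $k_-$.
2. If $\theta>(1-\sqrt{k_+})/(1+\sqrt{k_+})$, one fixed linear contraction $S$ gives finite termination.
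3. For all other $\theta$, no nonexpansive sequence gives finite termination from all starting points.

Theorem 4.7 treats fixed linear $S$ in dimension $d$. As $k_-\to0$, the largest possible gain in $1-\rho$ over classical inertia, where $\rho$ is the convergence factor, tends to $\cot(\pi/4d)$.

Finite termination comes from writing $K$ as a product of two unipotent operators. Factorizations into unipotents were studied by Sourour [18] and by Fong and Sourour [7]. Here we also need a sharp norm bound on the factors' contribution to (1.2). To obtain it, we combine Herrero's approximation by nilpotent operators [12] with a commutator device of Halmos [11] and Pop [17]. Our lower bound uses an exponentially weighted quadratic inequality, a technique used for upper bounds in [13].

Section 2 collects the tools and Section 3 describes the method. Section 4 contains the results and their proofs. Examples follow in Section 5, and Section 6 concludes.

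## 2. PRELIMINARIES

Operators in this section are bounded and linear. We write $\sigma(Y)$ for the spectrum of $Y$ and $[R,Y]=RY-YR$.

**Definition 2.1.** A self-adjoint operator $Y$ is *purely essential* if it has no isolated eigenvalue of finite multiplicity. Equivalently, every open set meeting $\sigma(Y)$ has an infinite dimensional spectral subspace.

**Lemma 2.1.** [9] *Let $\Psi$ be a $C^1$ mapping between Banach spaces. If $\Psi'(u)$ is onto, then the image of every neighbourhood of $u$ is a neighbourhood of $\Psi(u)$.*

**Lemma 2.2.** [10] *Let $g$ be real and continuous on the unit circle. The eigenvalues of the $n\times n$ Toeplitz matrix with symbol $g$ lie in $[\min g,\max g]$. As $n\to\infty$, their set converges to this interval in the Hausdorff metric.*

The next three lemmas are known in substance. We prove the real versions that we need.

**Lemma 2.3.** *Let $Y,Y'$ be purely essential operators on separable real Hilbert spaces. Suppose their spectra are at Hausdorff distance at most $\delta$, where $\delta>0$. Then $\|UYU^*-Y'\|\le9\delta$ for some surjective linear isometry $U$.*

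*Proof.* Take a maximal subset $F$ of $\sigma(Y)$ with mutual distances at least $4\delta$. Let $\pi$ send a real number to a nearest point of $F$. For $c\in F$, the set $\pi^{-1}(c)$ contains $(c-2\delta,c+2\delta)$, which meets both spectra. Thus $\pi(Y)$ and $\pi(Y')$ have the same eigenvalues, all of infinite multiplicity, and so they are orthogonally equivalent. Finally, $\|Y-\pi(Y)\|\le4\delta$ and $\|Y'-\pi(Y')\|\le5\delta$. ∎

**Lemma 2.4.** (Compare [12].) *Let $Y$ be self-adjoint on a separable real Hilbert space, with $\sigma(Y)=[a,a']$ and $a<a'$. For each $c\in[a,a']$, $Y$ is a norm limit of operators $cI+N$ with $N$ nilpotent.*

*Proof.* We may take $c=0$. Let $f$ map the unit disc conformally onto the rectangle $(a-\delta,a'+\delta)\times(-\delta,\delta)$, with $f(0)=0$ and $f'(0)>0$. Then $f$ has real Taylor coefficients and extends to a homeomorphism of the closures.

The $n\times n$ Toeplitz matrix $N_n$ with symbol $f$ is real and strictly triangular. Its skew part has norm at most $\sup|\operatorname{Im}f|=\delta$, and its symmetric part has symbol $\operatorname{Re}f$. By Lemma 2.2, for large $n$ the spectrum of the symmetric part is within Hausdorff distance $\delta$ of $[a,a']$. Apply Lemma 2.3 to $Y$ and the direct sum of countably many copies of this symmetric part. It follows that an orthogonal copy of the nilpotent operator $N_n\oplus N_n\oplus\cdots$ lies within $10\delta$ of $Y$. ∎

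**Lemma 2.5.** (Compare [11, 17].) *Let $Y,Y'$ be self-adjoint. Suppose the norm closed unital algebra they generate contains isometries $W_1,W_2$ with orthogonal ranges. Then every operator has the form $[R_1,Y]+[R_2,Y']$.*

*Proof.* Let $\mathcal R$ be the linear space of operators of this form. The identity
$$[R,QQ']=[RQ,Q']+[Q'R,Q]$$
shows that $[R,Q]\in\mathcal R$ for every $R$ and every noncommutative polynomial $Q$ in $Y,Y'$. The algebra is closed under adjoints, so there are such polynomials with $\|Q_i-W_i^*\|\le1/10$.

The linear mapping $\Phi(E)=\sum_{i=1}^2[W_iE,Q_i]$ has its range in $\mathcal R$. We have
$$\sum_i[W_iE,W_i^*]=\sum_iW_iEW_i^*-2E,\qquad\Big\|\sum_iW_iEW_i^*\Big\|\le\|E\|.$$
Hence $\|\Phi(E)+2E\|\le\frac75\|E\|$, and $\Phi$ is invertible. ∎

## 3. PROPOSED ALGORITHM

In (1.1), take $C=H_1$, $F_1=0$, $F_2=I$, and let $T$ be the projection onto a point $b$ in the range of $A$. The solution is the minimum norm solution $x^\dagger$ of $Ax=b$. The projection and contraction step of [1, Algorithm 3.2] is then the identity. We hold the remaining step size $\gamma$ and the steepest descent parameter $\beta$ constant.

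**Assumption 3.1.**

**Condition A.** $\gamma>0$, $\gamma\|A\|^2<1$ and $0\le\beta<1$. If $\beta=0$, then $A$ is bounded below.

**Condition B.** $H_1$ is separable, and $A^*A$ is purely essential and is not a multiple of the identity.

Condition A is assumed throughout. Condition B is assumed only where stated.

**Algorithm 3.2.** Fix $\theta\in(0,1]$ and choose $x_0,x_1\in H_1$. For $n\ge1$:

**Step 1.** Choose $\theta_n\in[0,\theta]$ and a nonexpansive $S_n:H_1\to H_1$. Set $w_n=x_n+\theta_n(S_nx_n-S_nx_{n-1})$.

**Step 2.** Compute $y_n=w_n+\gamma A^*(b-Aw_n)$.

**Step 3.** Compute $x_{n+1}=(1-\beta)y_n$.

The choices in Step 1 may depend on $A$, $b$ and the iterates. The method is *stationary* if $\theta_n\equiv\theta$ and $S_n\equiv S$ is linear. Put
$$K=\beta I+(1-\beta)\gamma A^*A,\qquad M=I-K,\qquad p=(1-\beta)\gamma K^{-1}A^*b.$$
The extreme points of $\sigma(K)$ satisfy $0<k_-\le k_+<1$. With $e_n=x_n-p$ and $u_n=w_n-x_n$, we have

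$$e_{n+1}=M(e_n+u_n),\qquad\|u_n\|\le\theta\|e_n-e_{n-1}\|.\tag{3.1}$$

The *convergence factor* is
$$\rho=\sup_{x_0,x_1}\ \limsup_{n\to\infty}\|x_n-p\|^{1/n}.$$
For a stationary method, the uniform boundedness principle shows that $\rho$ is the spectral radius of the operator $(e_n,e_{n-1})\mapsto(e_{n+1},e_n)$.

Define
$$s(k,y)=\frac{(1-k/y)(1-y)}{1-k},\qquad\psi(y)=\min_{k\in\sigma(K)}|s(k,y)|,\qquad\theta^*=\max_{k_-\le y\le1}\psi(y),$$
and

$$r(\theta)=\begin{cases}1-\min\{y\in[k_-,1]:\psi(y)\ge\theta\},&\theta\le\theta^*,\\0,&\theta>\theta^*.\end{cases}\tag{3.2}$$

The function $\psi$ is continuous and vanishes at $k_-$ and at $1$. Also $s(k,\cdot)$ increases on $(0,\sqrt k]$ and decreases on $[\sqrt k,\infty)$. Hence
$$0<\theta^*\le s(k_-,\sqrt{k_-})=\frac{1-\sqrt{k_-}}{1+\sqrt{k_-}}<1.$$

**Remark 3.1.**

1. If $\beta=0$, then $p=x^\dagger$. If $\beta>0$, then $p$ is a Tikhonov approximation, which tends to $x^\dagger$ as $\beta\to0$.
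2. In [1] one has $\beta_n\to0$ and $\sum\beta_n=\infty$. When $x^\dagger\ne0$, this excludes geometric convergence to $x^\dagger$ for every choice of $S_n$. Indeed, if $\sum\|x_n-x^\dagger\|<\infty$, then $\sum\|y_n-x^\dagger\|<\infty$. The equality $\beta_n\|y_n\|=\|x_{n+1}-y_n\|$ would then give $\sum\beta_n<\infty$. This is why we hold $\beta$ constant.

## 4. CONVERGENCE ANALYSIS

We first bound the speed of every choice in Step 1. We then construct stationary methods that meet the bound.

**Lemma 4.1.** *The quantity $\mathcal E_n=\langle KM^{-1}e_n,e_n\rangle+\|e_n-e_{n-1}\|^2$ satisfies $\mathcal E_{n+1}\le(1-k_-)\mathcal E_n$. If $x_0=x_1$, then $\|x_{n+1}-x_1\|\le n\langle Ke_1,e_1\rangle^{1/2}$.*

*Proof.* By (3.1), $e_{n+1}-e_n=Mu_n-Ke_n$. Since $K+M=I$,
$$\mathcal E_{n+1}=\langle KM(e_n+u_n),e_n+u_n\rangle+\|Mu_n-Ke_n\|^2=\langle Ke_n,e_n\rangle+\langle Mu_n,u_n\rangle.$$
The first claim follows from $K\le(1-k_-)KM^{-1}$ and $M\le(1-k_-)I$. If $x_0=x_1$, then $u_1=0$ and $\mathcal E_2=\langle Ke_1,e_1\rangle$. This bounds the square of every later increment. ∎

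**Lemma 4.2.** *Let $\theta\le\theta^*$ and $t=r(\theta)$. There are $c>0$ and a starting point $x_0=x_1$ such that $\|x_n-p\|\ge ct^n$ for all $n\ge1$, whatever choices are made in Step 1.*

*Proof.* We have $0<t<1-k_-$ and $\psi(1-t)\ge\theta$. Hence every $m\in\sigma(M)$ satisfies

$$\frac{t|m-t|}{m(1-t)}\ge\theta.\tag{4.1}$$

We claim that also

$$\frac{t(m+t)}{m(1+t)}\ge\theta.\tag{4.2}$$

If $t^2\ge m$, the left side is at least $1$. If $t^2<m$, then $(m+t)(1-t)-|m-t|(1+t)$ equals $2t(1-m)$ or $2(m-t^2)$. Both are positive, so (4.2) follows from (4.1).

Put $h(m)=\frac12(1+\theta^2-\theta^2/t^2-t^2/m^2)$ and
$$q_m(\lambda,\mu)=h(m)(\lambda^2-t^2\mu^2)+t^2(\lambda/m-\mu)^2-\theta^2(\lambda-\mu)^2.$$
By the choice of $h$, the coefficient of $\mu^2$ is $t^2$ times that of $\lambda^2$. Therefore
$$q_m(\lambda,\mu)=\frac{q_m(t,1)}{4t^2}(\lambda+t\mu)^2+\frac{q_m(-t,1)}{4t^2}(\lambda-t\mu)^2.$$
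Both coefficients are nonnegative on $\sigma(M)$, by (4.1) and (4.2). Apply this identity through the functional calculus of $M$ to the pair $(e_{n+1},e_n)$. Since $M^{-1}e_{n+1}-e_n=u_n$, we obtain
$$\langle h(M)e_{n+1},e_{n+1}\rangle-\theta^2\|e_{n+1}-e_n\|^2\ge t^2\big(\langle h(M)e_n,e_n\rangle-\|u_n\|^2\big).$$
By (3.1), the numbers $v_n=\langle h(M)e_n,e_n\rangle-\theta^2\|e_n-e_{n-1}\|^2$ satisfy $v_{n+1}\ge t^2v_n$.

For $m=1-k_->t$, we have $0\le q_m(m,1)=h(m)(m^2-t^2)-\theta^2k_-^2$. Thus $h(m)>0$, and we can choose $e_0=e_1$ with $v_1>0$. Then $\|h(M)\|\,\|e_n\|^2\ge v_n\ge t^{2(n-1)}v_1$. ∎

For the converse, fix $\xi\in[k_-,1]$ such that

$$\psi(y)<\theta\quad\text{for all }y\in[k_-,\xi].\tag{4.3}$$

**Lemma 4.3.** *Assume Condition B and (4.3). On some separable real Hilbert space there are a purely essential $K_0$ with $\sigma(K_0)=\sigma(K)$ and a positive invertible $P$ with the following properties.*

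(a) $\|(I-K_0)^{-1}(I-K_0P^{-1})(I-P)\|<\theta$.

(b) *The spectra of $P$ and of $P^{-1/2}K_0P^{-1/2}$ are finite unions of disjoint nondegenerate compact intervals, each meeting $[\xi,1]$.*

(c) *Every operator has the form $[R_1,K_0]+[R_2,P]$.*

*Proof.* **The scalar factorizations.** Choose $\theta'\in(0,\theta)$ with $\psi\le\theta'$ on $[k_-,\xi]$, and set
$$\mathcal D=\{(k,y)\in\sigma(K)\times(0,\infty):|s(k,y)|\le\theta'\}.$$
This set is compact and invariant under $(k,y)\mapsto(k,k/y)$. It contains $(k,k)$ and $(k,1)$ for each $k\in\sigma(K)$. Let $\Lambda$ be its projection on the second coordinate. Then $[k_-,\xi]\subset\Lambda$.

Let $(k,y)\in\mathcal D$. By the monotonicity of $s(k,\cdot)$, the set $\Lambda$ contains the segment from $y$ to $k$ if $y\le\sqrt k$, and the segment from $y$ to $1$ otherwise. If $k<\xi$, it also contains $[k,\xi]$. Hence

$$\text{every connected component of }\Lambda\text{ meets }[\xi,1].\tag{4.4}$$

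**The construction.** By Condition B, $\delta=(k_+-k_-)/2>0$. Pair each point of a dense sequence in $\mathcal D$ with $(k_-,1)$ or $(k_+,1)$, whichever has the more distant first coordinate. After ordering each pair, we obtain sequences $(k_j,y_j)$ and $(k_j',y_j')$ in $\mathcal D$. Their union is dense in $\mathcal D$, and $k_j'-k_j\ge\delta$.

Let $V_1,V_2$ be isometries of $\ell_2$ with orthogonal ranges. On $\mathcal L=(\ell_2)^4$ define
$$G_1=\operatorname{diag}(I,2I,3I,4I),\qquad G_2=\begin{pmatrix}0&I&I&I\\I&0&V_1^*&V_2^*\\I&V_1&0&0\\I&V_2&0&0\end{pmatrix}.$$
For small $\eta,\varepsilon>0$, define on $\mathcal L\oplus\mathcal L$
$$K_j=\begin{pmatrix}k_jI&0\\0&k_j'I\end{pmatrix},\qquad P_j=\begin{pmatrix}y_jI&\varepsilon G_1\\\varepsilon G_1&y_j'I+\varepsilon G_2\end{pmatrix}.$$
Put
$$K_0=\bigoplus_{j,\tau}K_j,\qquad P=\bigoplus_{j,\tau}\tau P_j,$$
where $\tau$ runs over the rationals in $[e^{-\eta},e^\eta]$. Then $K_0$ is purely essential and $\sigma(K_0)=\sigma(K)$.

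**Proof of (a).** If we replace $\varepsilon$ by $0$ and every $\tau$ by $1$, the operator in (a) becomes diagonal. Its entries are $s(k_j,y_j)$ and $s(k_j',y_j')$, so its norm is at most $\theta'$. Since $\Lambda$ is a compact subset of $(0,\infty)$, the operator $P$ is positive and invertible and (a) holds for all sufficiently small $\eta$ and $\varepsilon$. Fix such an $\eta$ with $e^{2\eta}<4/3$.

**Proof of (b).** Let $\Sigma$ be the spectrum of either $\bigoplus_jP_j$ or $\bigoplus_jP_j^{-1/2}K_jP_j^{-1/2}$. For $\varepsilon=0$, both spectra equal $\Lambda$, by the invariance of $\mathcal D$. Spectra of self-adjoint operators vary continuously in the Hausdorff metric. So we may fix $\varepsilon>0$ small enough that $\log\Sigma$ and $\log\Lambda$ are at Hausdorff distance at most $\eta$ in both cases.

The corresponding spectrum in (b) is
$$\Sigma'=\bigcup_{\lambda\in\Sigma}[e^{-\eta}\lambda,e^\eta\lambda].$$
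This is a finite union of nondegenerate compact intervals, and it contains $\Lambda$. Each interval $[e^{-\eta}\lambda,e^\eta\lambda]$ meets $\Lambda$. Thus every component of $\Sigma'$ contains a component of $\Lambda$, and (4.4) gives (b).

**Proof of (c).** Let $\mathcal B$ be the norm closed unital algebra generated by $K_0$ and $P$. It is closed under adjoints and under continuous functions of its self-adjoint elements.

Write the space as $\mathcal N\oplus\mathcal N$, where $\mathcal N=\bigoplus_{j,\tau}\mathcal L$. Let $G_1,G_2$ act in every summand. Let $\mathbf k,\mathbf k',\mathbf y',\boldsymbol\tau$ be the diagonal operators on $\mathcal N$ with entries $k_j,k_j',y_j',\tau$. Then
$$[K_0,P]=\begin{pmatrix}0&-Z\\Z&0\end{pmatrix},\qquad Z=\varepsilon\boldsymbol\tau(\mathbf k'-\mathbf k)G_1,$$
and $Z$ is positive and invertible. Hence
$$J=\begin{pmatrix}0&-I\\I&0\end{pmatrix}=[K_0,P]\big(-[K_0,P]^2\big)^{-1/2}\in\mathcal B.$$
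The operator $K_0-J^*K_0J=\operatorname{diag}(\mathbf k-\mathbf k',\mathbf k'-\mathbf k)$ has no spectrum in $(-\delta,\delta)$. Therefore $\operatorname{diag}(I,0)\in\mathcal B$, and $\mathcal B$ contains all $2\times2$ matrix units.

It follows that the algebra $\mathcal C=\{Y:\operatorname{diag}(Y,Y)\in\mathcal B\}$ contains the entries of $P$. In particular, it contains $\boldsymbol\tau G_1$ and $\boldsymbol\tau(\mathbf y'+\varepsilon G_2)$. The intervals $[ie^{-\eta},ie^\eta]$, $1\le i\le4$, are disjoint. So $\mathcal C$ contains the four spectral projections $\Pi_i$ of $G_1$, and hence $G_1$ and $\boldsymbol\tau^{\pm1}$. Since $\mathbf y'$ commutes with each $\Pi_i$, it also contains $\Pi_iG_2\Pi_l$ for $i\ne l$.

The blocks with $i=1$ or $l=1$ generate all $4\times4$ matrix units. The blocks $\Pi_3G_2\Pi_2$ and $\Pi_4G_2\Pi_2$ then show that $\mathcal B$ contains the operators acting as $V_1$, respectively $V_2$, on every copy of $\ell_2$. These are isometries with orthogonal ranges, so Lemma 2.5 gives (c). ∎

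**Lemma 4.4.** *Assume Condition B and (4.3). Then $K=Y_1Y_2$, where each $Y_i$ is annihilated by a nonzero polynomial with all roots in $[\xi,1]$, and*
$$\|M^{-1}(I-Y_1)(I-Y_2)\|<\theta.$$

*Proof.* Take $K_0,P$ from Lemma 4.3 and put $X=K_0P^{-1}$. Consider the smooth mapping
$$\Psi(R_1,R_2,X_1,X_2)=\big(e^{R_1}X_1e^{-R_1}\,e^{R_2}X_2e^{-R_2},\ X_1,\ X_2\big).$$
It sends $(0,0,X,P)$ to $(K_0,X,P)$. At this point, the derivative of its first component with respect to $(R_1,R_2)$ is
$$[R_1,X]P+X[R_2,P]=K_0\Big([K_0^{-1}R_1,K_0]+[P^{-1}(R_2-R_1),P]\Big).$$
This is onto by Lemma 4.3(c). Hence $\Psi'(0,0,X,P)$ is onto.

By Lemma 2.1 and Lemma 4.3(a), the triple $(K_0,X,P)$ has a neighbourhood with the following property. For each $(K',X_1,X_2)$ in it, there are $Y_i$ similar to $X_i$ such that

$$K'=Y_1Y_2,\qquad\|(I-K')^{-1}(I-Y_1)(I-Y_2)\|<\theta.\tag{4.5}$$

By Lemma 2.3, we may take $K'=UKU^*$ with $U$ a surjective linear isometry.

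It remains to choose $X_1$ and $X_2$. Apply Lemma 2.4 on the spectral subspace of each interval in Lemma 4.3(b), taking $c\in[\xi,1]$. This shows that $P$ and $P^{-1/2}K_0P^{-1/2}$ are norm limits of operators annihilated by nonzero polynomials with roots in $[\xi,1]$. The same holds for $X$, which is similar to the second of them. Choose $X_1$ and $X_2$ of this kind, close enough to $X$ and $P$. Conjugating (4.5) by $U$ completes the proof. ∎

**Theorem 4.5.** *Assume Condition A, and let $\theta\in(0,1]$.*

(i) *If $\theta\le\theta^*$, every choice of $\{\theta_n\}$ and $\{S_n\}$ in Algorithm 3.2 has $\rho\ge r(\theta)>0$.*

*Assume also Condition B.*

(ii) *If $\theta\le\theta^*$ and $\varepsilon>0$, there is a linear $S$ with $\|S\|<1$ whose stationary method has $\rho\le r(\theta)+\varepsilon$.*

(iii) *If $\theta>\theta^*$, there are a linear $S$ with $\|S\|<1$ and an integer $N$ such that the stationary method satisfies*
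$$x_n=p\quad\text{for all }n\ge N\text{ and all }b,\ x_0,\ x_1.$$
*Every such $N$ is at least $1+k_-^{-1/2}$.*

*Thus, under Conditions A and B, $r(\theta)$ is the infimum of $\rho$ both over all choices in Step 1 and over stationary methods.*

*Proof.* Part (i) follows from Lemma 4.2.

In case (ii), choose $\xi\in[k_-,1-r(\theta))$ with $1-\xi\le r(\theta)+\varepsilon$. In case (iii), choose $\xi=1$. In both cases (4.3) holds. Take $Y_1,Y_2$ from Lemma 4.4 and put
$$Z_i=I-Y_i,\qquad S=\theta^{-1}M^{-1}Z_1Z_2.$$
Then $\|S\|<1$, and $S$ does not depend on $b$. Since $M=Z_1+Z_2-Z_1Z_2$, the recursion (3.1) becomes
$$e_{n+1}=(Z_1+Z_2)e_n-Z_1Z_2e_{n-1}.$$
With $f_n=e_n-Z_2e_{n-1}$, this reads
$$\begin{pmatrix}f_{n+1}\\e_{n+1}\end{pmatrix}=\begin{pmatrix}Z_1&0\\Z_1&Z_2\end{pmatrix}\begin{pmatrix}f_n\\e_n\end{pmatrix}.$$
The block operator has spectral radius at most $1-\xi$, which proves (ii). If $\xi=1$, then $Z_1$ and $Z_2$ are nilpotent, and so is the block operator. This gives finite termination.

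Finally, take $x_0=x_1$. Lemma 4.1 gives $\|e_1\|\le(N-1)\langle Ke_1,e_1\rangle^{1/2}$ for every $e_1$. Hence $N-1\ge k_-^{-1/2}$. ∎

**Corollary 4.6.** *Assume Condition A. Let $H_1$ be separable and let $\sigma(A^*A)$ be a nondegenerate interval. Then Condition B holds and*
$$\theta^*=\frac{1-\sqrt{k_+}}{1+\sqrt{k_+}}.$$
*For $\theta\le\theta^*$, the optimal factor $r(\theta)$ is the larger root of*
$$z^2-(1-k_+)(1+\theta)z+(1-k_+)\theta=0.$$
*It decreases from $1-k_+$ (as $\theta\downarrow0$) to $1-\sqrt{k_+}$ (at $\theta^*$), and then drops to $0$.*

*Proof.* The spectrum has no isolated point, so Condition B holds. We have $\psi=0$ on $[k_-,k_+]$. For $y\ge k_+$, the ratio $(y-k)/(1-k)$ is nonincreasing in $k$, so $\psi(y)=s(k_+,y)$. Now substitute $y=1-z$ in $s(k_+,y)=\theta$. ∎

**Remark 4.1.**

1. The method of [1] imposes the cap $\theta_n\le\bar\theta_n=\min\{(n-1)/(n+\alpha-1),\ \epsilon_n/\|x_n-x_{n-1}\|\}$. Part (i) applies to it unchanged. Suppose $\theta<1$, $\epsilon_n^{1/n}\to1$ and $\theta_n=\min\{\theta,\bar\theta_n\}$. By Lemma 4.1, $\theta_n=\theta$ for all large $n$. So (ii) and finite termination also persist, although the termination index may depend on $b$ and the starting points.
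2. The nonscalar hypothesis is needed. Let $K=kI$ and $\lambda\in\sigma(\theta S)$. Both roots of $z^2-(1-k)(z+\lambda(z-1))$ lie in the spectrum of the stationary method, and $(1-z_1)(1-z_2)=k$. Hence $\rho\ge1-\sqrt k$.

The next theorem shows that infinite dimension is needed as well.

**Theorem 4.7.** *Assume Condition A. Let $\dim H_1=d<\infty$ and $k_-=\sin^2\phi$, with $0<\phi<\pi/2$. Every stationary method satisfies*
$$\rho\ge\rho_d:=\Big(1+\tan\phi\,\cot\frac{\pi-2\phi}{4d}\Big)^{-1}.$$
*For every $d$ and $\phi$, equality holds for some $A$ with $\beta=0$, $\theta=1$ and $S=I-aa^{\mathsf T}$, where $\|a\|<1$.*

*Proof.* Put $L=KM^{-1}$, $D=I-\theta S$ and $\omega_1=\tan\phi$. The least eigenvalue of $L$ is $\omega_1^2$, and $\langle Dx,x\rangle\ge0$ for all $x$. The factor $\rho$ is the largest modulus of the roots $z_1,\dots,z_{2d}$ of $\det(z^2I-zM-(z-1)\theta MS)$. By Lemma 4.1, $\rho<1$. The substitution $z=1/(1-v)$ gives

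$$\Delta(v):=\det\big(L+v^2I+v(1-v)D\big)=\det L\prod_{j=1}^{2d}(1+\zeta_jv),\qquad\zeta_j=\frac{z_j}{1-z_j}.\tag{4.6}$$

Let $\zeta=\rho_d/(1-\rho_d)$. Then $\omega_1\zeta<1$ and $2d\arctan(\omega_1\zeta)=\pi/2-\phi$.

**The lower bound.** Suppose $\rho<\rho_d$, so that $|\zeta_j|<\zeta$ for all $j$. Then $\Delta(i\omega)\ne0$ for $0\le\omega\le\omega_1$. Let $\Theta(\omega)$ be its continuous argument, with $\Theta(0)=0$. A real $\zeta_j$ contributes less than $\arctan(\omega_1\zeta)$ to $\Theta(\omega_1)$. A conjugate pair contributes
$$\arctan\frac{2\omega_1\operatorname{Re}\zeta_j}{1-\omega_1^2|\zeta_j|^2}<2\arctan(\omega_1\zeta).$$
Hence $\Theta(\omega_1)<\pi/2-\phi$.

For $0<\omega<\omega_1$, the matrix $G=L-\omega^2I$ is positive definite, and
$$\Delta(i\omega)=\det G\prod_{l=1}^d(1+\nu\lambda_l),\qquad\nu=\omega^2+i\omega.$$
Here the $\lambda_l$ are the eigenvalues of the real matrix $G^{-1/2}DG^{-1/2}$, so $\operatorname{Re}\lambda_l\ge0$. The argument of $\nu$ is $\chi=\pi/2-\arctan\omega\in(0,\pi/2)$. No $\nu\lambda_l$ is a negative real number, and therefore $\Theta(\omega)=\sum_l\operatorname{Arg}(1+\nu\lambda_l)$.

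A real $\lambda_l$ contributes a nonnegative amount to this sum. The contribution of a conjugate pair exceeds $-\pi/2$ and is an argument of $1+2\nu\operatorname{Re}\lambda_l+\nu^2|\lambda_l|^2$. This number lies in the upper half plane, so the contribution is positive.

As $\omega\uparrow\omega_1$, we have $\det G\to0$ while $\Delta(i\omega_1)\ne0$. Thus $\max_l|\lambda_l|\to\infty$. An eigenvalue of largest modulus contributes $\chi+o(1)$ if it is real. Otherwise it contributes $2\chi+o(1)$ together with its conjugate. Hence $\Theta(\omega_1)\ge\pi/2-\phi$, a contradiction.

**Sharpness.** Write
$$g(v)=(1+\zeta v)^{2d}=E(v^2)+v(1-v)R(v^2),$$
where $vR(v^2)$ is the odd part of $g$ and $E(v^2)$ is the even part of $(1+v)g(v)$. The polynomials $E$ and $R$ have degrees $d$ and $d-1$.

The argument of $(1+i\omega)g(i\omega)$ is $\arctan\omega+2d\arctan(\zeta\omega)$. It takes the values $(2j-1)\pi/2$, $1\le j\le d$, at points $\omega_1<\dots<\omega_d$, the first of which is $\tan\phi$. So the zeros of $E$ are the numbers $-\omega_j^2$. Both $E'(-\omega_j^2)$ and $R(-\omega_j^2)=\operatorname{Im}g(i\omega_j)/\omega_j$ have sign $(-1)^{j-1}$. Hence
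$$\frac{R(x)}{E(x)}=\sum_{j=1}^d\frac{a_j^2}{x+\omega_j^2}$$
for a real vector $a$. Comparing leading coefficients gives $\|a\|^2=2d/(2d+\zeta)<1$.

Take $L=\operatorname{diag}(\omega_j^2)$, $K=L(I+L)^{-1}$, $A=(K/\gamma)^{1/2}$ and $D=aa^{\mathsf T}$. The determinant formula for a rank one perturbation shows that $\Delta$ is a constant multiple of $g$. By (4.6), every $z_j$ equals $\rho_d$. ∎

**Remark 4.2.** We have $\rho_1=1-\sqrt{k_-}$. For fixed $d$, $(1-\rho_d)/\sqrt{k_-}\to\cot(\pi/4d)$ as $k_-\to0$. A constant of this form occurs in the resolvent estimate for matrix contractions of Davies and Simon [6], which suggested the form of the bound.

## 5. NUMERICAL EXAMPLES

The values below are computed from the formulas of Section 4. They are not simulations.

**Example 5.1.** Let $H_1=H_2=L^2[0,1]$, $(Ax)(t)=(0.01+0.89t)x(t)$, $\gamma=1$ and $\beta=0$. Then $\sigma(K)=[10^{-4},0.81]$ and $\theta^*=1/19$.

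| Inertial step | Optimal factor |
|---|---|
| None | $0.9999$ |
| Classical, best constant parameter | $0.99$ |
| Modified, $\theta\downarrow0$ | tends to $0.19$ |
| Modified, $\theta=1/19$ | $0.1$ |
| Modified, $\theta>1/19$ | $0$, with finite termination |

In the last row, some starting points need at least $100$ iterations.

**Example 5.2.** Let $A$ be convolution with a Gaussian probability density on $L^2(\mathbb R)$, so that $\sigma(A^*A)=[0,1]$. Take $\gamma=0.81$ and any $\beta\in(0,1)$. The best constant classical inertia has factor $1-\sqrt\beta$. Since $k_+>0.81$, we have $\theta^*<1/19$. So for every $\beta$, some stationary method with $\theta=1/19$ reaches the Tikhonov solution exactly.

**Example 5.3.** Let $K=\frac14I\oplus\frac12I$ on $\ell_2\oplus\ell_2$. On $[\frac14,\frac12]$, the maximum of $\psi$ is $\psi(\frac25)=\frac3{10}$. On $[\frac12,1]$, its maximum is $3-2\sqrt2<\frac3{10}$. So the spectral gap sets the threshold: $\theta^*=\frac3{10}$ and $r(\theta^*)=\frac35$. For $\theta>\frac3{10}$, some stationary method terminates. By Theorem 4.7, none does if $\ell_2$ is replaced by a finite dimensional space.

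## 6. CONCLUSION

We determined the optimal convergence factor of the modified inertial step for linear split bilevel problems with constant parameters, under Conditions A and B. Fixed linear mappings approach the optimum over all nonexpansive sequences. Above the threshold $\theta^*$, one such mapping gives finite termination.

These results describe the limits of the step and do not provide a practical solver. The mapping $S$ depends on the spectral decomposition of $A^*A$, and we have no upper estimate for the termination index. We have not determined the optimal factor for a general operator with isolated eigenvalues of finite multiplicity, or for nonlinear instances of (1.1).
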